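# Gibbs-DANE: Bit-optimal distributed optimization of arbitrary convex functions with similar Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** When local Hessians are similar, approximate Newton-type methods need a number of iterations that does not depend on the condition number. We prove that the same is true of the number of *bits*, and that similarity is the only regularity required. If $n$ convex functions of $d$ variables have Hessians that agree up to a constant factor, their average can be minimized to relative accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, with $O(1)$ expected bits per coordinate, link and iteration on any network of bounded diameter. The total of $O(nd\log(1/\varepsilon))$ bits is optimal. A general network costs an extra factor logarithmic in its diameter. The functions need not be smooth, Lipschitz, strongly convex or self-concordant, and no Hessian is transmitted. The algorithm replaces the Newton-type step by a sample from a Gibbs distribution, and each agent decodes its messages using its own objective function. A variant based on standard convex computations uses $O(\log d)$ bits per coordinate.

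## I. Introduction

Agents that hold similar data can use their own curvature in place of the global Hessian. DANE [2], GIANT [3] and statistical preconditioning [4] exploit this to converge at a rate governed by similarity rather than by the condition number $\kappa$, while exchanging only real vectors. Das and Dey [1] added compression to a networked version of GIANT, aiming at Newton-type speed for the communication cost of a compressed gradient method. Their experiments support this aim, but their guarantee is no better than $O(\kappa^2\log(1/\varepsilon))$ iterations. Without compression, an asymptotic rate governed by similarity was later proved in [5]. The difficulty is that standard compressors control Euclidean errors, whereas a Newton-type method needs small errors in a geometry that the agents do not share.

Tsitsiklis and Luo [6] showed that two agents must exchange $\Omega(d\log(1/\varepsilon))$ bits. Their upper bound for general convex functions is quadratic in $d$. Alistarh and Korhonen [7] obtained $O(nd\,\kappa\log(2\kappa)\log(1/\varepsilon))$ bits, which is optimal for bounded $\kappa$. The methods of [8]–[10] weaken the dependence on $\kappa$ by transmitting or learning a $d\times d$ matrix. Compression is combined with similarity in [11], using Euclidean strong convexity and Euclidean compressors. To our knowledge, the lower bound had not been attained uniformly in $\kappa$ even for quadratics with similar Hessians. For general similar convex functions, we know of no earlier bound that is linear in $d$ and polylogarithmic in $1/\varepsilon$.

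Let $\alpha$ be the similarity factor, $\Delta$ the initial scale and $r$ the depth of a spanning tree. Our contributions are the following.

- We give an algorithm that reaches accuracy $\varepsilon$ in $O(\alpha\log(\alpha\Delta/\varepsilon))$ iterations for *all* $\alpha$-similar convex functions. Each link carries $O(d\log(2\alpha r))$ expected bits per iteration, counting both directions (Theorem III.1). Under the assumptions of [1] one can take $\alpha\le\kappa$, and $\alpha$ can be constant while $\kappa$ is infinite.
- With $O(d\log(2\alpha rd))$ bits, the local work reduces to convex minimization, ellipsoidal rounding, log-concave sampling and linear algebra (Theorem III.2).
- For bounded $\alpha$ and $r$, the bit complexity of the problem is therefore $\Theta(nd\log(\Delta/\varepsilon))$ (§IV).

Several ingredients come from earlier work. The underlying iteration is the Bregman gradient method [12], [13]; the variance-reduced version in [14] needs extra regularity. Gibbs samples serve as approximate minimizers in [15]. Our first code combines shared-randomness sampling and hashing [16], [17] with compression under uncertain priors [18]. The second combines modular decoding [19] with Babai rounding on a grid adapted to Cholesky pivots, as in WaterSIC [20].

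The main new observation is that a Gibbs sample can replace a Bregman step for an arbitrary convex function. Both the sample and the gradients it produces then lie in small sets that each receiver can compute for itself.

*Organization.* §II gives the model and the two codes, §III the algorithm and its guarantees, and §IV the lower bound. The remaining proofs are in the Appendix.

## II. Problem formulation and notations

*Notations.* The volume of $A\subset\mathbb R^d$ is $|A|$, and its polar is $A^\circ=\{\xi:\langle\xi,z\rangle\le1\ \forall z\in A\}$. We write $\log$ for $\log_2$. All constants in $O(\cdot)$ are absolute. If a convex function $g$ is differentiable at $x$, then
$$B_g(z,x)=g(z)-g(x)-\langle\nabla g(x),z-x\rangle .$$
Convex functions are differentiable almost everywhere, and we take gradients only at random points that have a density.

### A. Problem description

Let $\mathcal X\subseteq\mathbb R^d$ be a known closed convex set with nonempty interior. Agent $i$ of a connected network holds a continuous convex function $f_i:\mathcal X\to\mathbb R$ that is bounded below. The $n\ge2$ agents must solve
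$$f^*=\min_{x\in\mathcal X}f(x),\qquad f=\frac1n\sum_{i=1}^nf_i .$$
They communicate over a spanning tree of depth $r$ rooted at agent 1. The subtree of agent $i$ is $T_i$, and $n_i$ is its size. Messages are self-delimiting binary strings sent on a fixed schedule. The agents share randomness that is independent of the inputs, and they compute with real numbers.

### B. Standing assumptions

**Assumption II.1 (Similarity).** The root knows a continuous convex function $\varphi:\mathcal X\to\mathbb R$ with bounded sublevel sets such that, for some $\alpha\ge1$, both $\varphi-f_i$ and $f_i-\varphi/\alpha$ are convex for every $i$.

For twice differentiable functions this says $\alpha^{-1}\nabla^2\varphi\preceq\nabla^2f_i\preceq\nabla^2\varphi$. *The other agents do not know $\varphi$.* Three examples:

- If $a\nabla^2f_1\preceq\nabla^2f_i\preceq b\nabla^2f_1$, take $\varphi=bf_1$ and $\alpha=b/a$.
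- If the $f_i$ are $\mu$-strongly convex and $\|\nabla^2f_i-\nabla^2f_1\|\le\beta$, take $\varphi=f_1+\frac\beta2\|\cdot\|^2$ and $\alpha=1+2\beta/\mu$.
- If the $f_i$ are $\mu$-strongly convex and $L$-smooth, as in [1], take $\varphi=\frac L2\|\cdot\|^2$ and $\alpha=\kappa=L/\mu$.

Adding a common nonsmooth convex regularizer to $\varphi$ and all the $f_i$ preserves the two convexity conditions.

**Assumption II.2 (Initial scale).** Put $\Phi=\varphi-\min\varphi$ and $F_i=f_i-\inf f_i$. The agents know $\alpha$ and a number $\Delta>0$ such that, on $\mathcal X$,
$$\frac{\Phi+\Delta}{2\alpha}\le F_i+\Delta\le2(\Phi+\Delta)\qquad\text{for all }i.$$

In particular, $f$ has a minimizer $x^*$. Both assumptions are affine invariant.

**Remark II.1.** Assumption II.2 fixes the unit in which accuracy is measured. If $\mathcal X$ is compact, any bound on the oscillations of $\varphi$ and the $f_i$ is a valid $\Delta$.

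Suppose instead that $\mathcal X=\mathbb R^d$ and that each $f_i$ is differentiable and 1-strongly convex in some norm of its own. The root picks any $x^\circ$ and subtracts a linear function from $\varphi$ so that $x^\circ$ minimizes it. Let $g_i$ be the dual norm of $\nabla f_i(x^\circ)$ and let $B=B_{f_i}(\cdot,x^\circ)$. Then $\Phi/\alpha\le B\le\Phi$, and Young's inequality gives $B/2-g_i^2\le F_i\le\frac32(B+g_i^2)$. So any $\Delta\ge2\max_ig_i^2$ is valid. For least squares this threshold is $4\max_i(f_i(x^\circ)-\min f_i)$, whatever the conditioning.

### C. Compression with private geometry

The decoder has to use its own curvature. To see why, let $v$ be a unit vector and let $H=vv^\top+\kappa(I-vv^\top)$, so that $\|v\|_H=1$. If $\|\hat v-v\|_H\le\frac12$, the angle between $\hat v$ and $v$ has tangent at most $\kappa^{-1/2}$. By comparing areas of spherical caps, a codebook that does not depend on $H$ needs $\frac{d-1}2\log\kappa$ bits. The following two codes avoid this cost, and neither makes decoding errors.

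**Lemma II.1 (Poisson code).** *A sender knows a set $A$ with $0<|A|<\infty$ and sets $S(k)$, $k=1,2,\dots$, of finite volume. Each receiver $j$ knows sets $S_j(k)\subseteq S(k)$. For each $v\in A$, the sender knows an index $k(v)$ such that $v\in S_j(k(v))$ for all $j$. Then one message gives all receivers the same uniformly distributed point $v\in A$, and*
$$\mathbb E[\text{length}\mid v]\le k(v)+6+2\log\Big(1+\frac{|S(k(v))|}{|A|}\Big).$$

**Lemma II.2 (Cholesky code).** *A sender has a Euclidean norm $\|\cdot\|$, a vector $v$ and an integer $m\ge0$. Each receiver $j$ has a point $w_j$ and a Euclidean norm with $\omega^{-1}\|\cdot\|\le\|\cdot\|_j\le\omega\|\cdot\|$, where $\omega$ is known. The sender can form a random $\hat v$ such that $\|\hat v-v\|\le2^{-m}$ and the law of $\hat v-v$ does not depend on $v$.*

*If the sender then knows an integer $k\ge0$ with $\|\hat v-w_j\|_j\le2^k$ for all $j$, one message of $O(d(m+k+\log(2\omega d)))$ bits gives $\hat v$ to all receivers. Each party uses one Cholesky factorization and $O(d^2)$ further arithmetic and rounding operations.*

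## III. Gibbs-DANE and its analysis

### A. Key steps of Gibbs-DANE

Set
$$\sigma=\frac1{4\alpha},\qquad\delta=\frac1{72\alpha},\qquad\delta'=\frac\delta{r+1},\qquad h_t=\Delta\Big(1-\frac1{64\alpha}\Big)^t .$$
All agents will know the same iterates $x_t$ and the same gradient trackers $y_t$.

*Local models.* Agent $i$ keeps a function $M^i_t$ and a vector $q^i_t$. The root also keeps a function $M_t$. They are defined by
$$
\begin{aligned}
M^i_0&=F_i+\Delta,&M^i_{t+1}&=\tfrac12M^i_t+\tfrac12B_{f_i}(\cdot,x_{t+1}),\\
q^i_0&=0,&q^i_{t+1}&=\tfrac12q^i_t+\tfrac12\nabla f_i(x_{t+1}),\\
M_0&=2(\Phi+\Delta),&M_{t+1}&=\tfrac12M_t+B_\varphi(\cdot,x_{t+1}).
\end{aligned}\tag{1}
$$
Thus $f_i-M^i_t$ is affine with slope $q^i_t$, and $M_t-2\varphi$ is affine. The tracker $y_t$ estimates the average of the $q^i_t$.

*Private geometry.* The agents encode and decode using the convex functions
$$N_t=M_t+|\langle y_t,\cdot-x_t\rangle|+h_t,\qquad N^i_t=M^i_t+|\langle y_t,\cdot-x_t\rangle|+h_t\quad(i\ne1),$$
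with $N^1_t=N_t$. The assumptions give, by induction,
$$0\le\sigma M_t\le M^i_t\le M_t,\qquad\sigma N_t\le N^i_t\le N_t.\tag{2}$$
All these functions have bounded sublevel sets, since $M_t\ge2^{-t}M_0$. Put $\nu_t=\min N_t\ge h_t$, and let $K_t$ be the convex body $\{z\in\mathcal X:N_t(z)\le2\nu_t\}$.

*Sampled Newton-type step.* The root forms a model and a probability density on $\mathcal X$:
$$\psi_t(z)=\langle y_t,z-x_t\rangle+2M_t(z),\qquad\pi_t(z)\propto\exp(-d\,\psi_t(z)/h_t).$$
If $\varphi$ is a quadratic on $\mathbb R^d$ with Hessian $H$, then $\pi_t$ is a Gaussian centred at the damped Newton point $\arg\min M_t-\frac14H^{-1}y_t$.

*Requirements on compression.* Let $\mathcal F_t$ contain everything generated before $x_{t+1}$ is drawn, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We require two properties.

- **(C1)** Given $\mathcal F_t$, the point $x_{t+1}$ has a density that is at most $(1+\delta)\pi_t$.
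- **(C2)** A vector $u$ sent in iteration $t$ is received as a vector $\hat u$, also known to the sender, such that $\langle\hat u-u,z-z'\rangle\le\delta'(N_t(z)+N_t(z'))$ for all $z,z'\in\mathcal X$.

> **Algorithm 1: Gibbs-DANE**
>
> **Initialize** (1), and set $x_0=y_0=\hat u^i_0=0$.
>
> **For** $t=0,\dots,T-1$:
> 1. The root broadcasts a point $x_{t+1}$ satisfying (C1).
> 2. Every agent performs the updates (1).
> 3. From the leaves upward, agent $i$ forms
> $$u^i_{t+1}=\frac1{n_i}\Big(q^i_{t+1}+\sum_{j\text{ child of }i}n_j\hat u^j_{t+1}\Big)$$
> and sends its parent a vector $\hat u^i_{t+1}$ satisfying (C2). The root instead broadcasts its vector, which becomes $y_{t+1}=\hat u^1_{t+1}$.
>
> **Output** $x_T$.

In a broadcast, each agent forwards the root's bits unchanged to its children.

*The Poisson compression module.* This module sends three kinds of message, all by Lemma II.1.

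1. Before Step 1, the root broadcasts a *centre* $c_t$, uniform on $\frac12(K_t+s_t)$. Here $s_t$ is the Santaló point of $K_t$ (see Lemma A.2).
2. In Step 1, the root privately draws $x'\sim\pi_t$ and a standard exponential variable $\chi$. It broadcasts a uniform point of $\{\psi_t\le\psi_t(x')+\chi h_t/d\}$.
3. In Step 3, agent $i$ sends a uniform point of $u^i_{t+1}+\delta'Q^i$, where
$$P^i=\{\xi:\langle\xi,z-c_t\rangle\le N^i_t(z)\ \ \forall z\in\mathcal X\},\qquad Q^i=P^i\cap(-P^i).\tag{3}$$

### B. Convergence analysis

The following quantities are used only in the analysis:
$$G_t=f-f^*+M_t,\qquad\Gamma_0=h_0,\qquad\Gamma_{t+1}=\tfrac12\Gamma_t+G_t(x_{t+1})+h_{t+1},$$
$$V_t=4M_t(x^*)+\tfrac12\Gamma_t .$$

**Lemma III.1.** *Under Assumptions II.1 and II.2, any compression module with properties (C1) and (C2) gives*
$$\mathbb E_tV_{t+1}\le\Big(1-\frac1{32\alpha}\Big)V_t+3h_t\qquad\text{and}\qquad\mathbb EV_t\le192\,\alpha h_t .$$

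*Sketch of the proof.* The usual Bregman analysis needs $\langle\nabla\psi_t(x_{t+1}),x_{t+1}-x^*\rangle$ to be small. Near a kink, a rounded minimizer can have a large gradient however fine the rounding is. For a sample from $\pi_t$, the expectation of this inner product is at most $h_t$, with no regularity needed. The errors allowed by (C2) are a $\delta$-fraction of quantities that the step already controls. Appendix C gives the full proof.

**Theorem III.1.** *Under Assumptions II.1 and II.2, Algorithm 1 with the Poisson module satisfies*
$$\mathbb Ef(x_t)-f^*\le384\,\alpha\Delta\Big(1-\frac1{64\alpha}\Big)^t\qquad(t\ge1).\tag{4}$$
*In every iteration, including the first, each tree edge carries four messages of total expected length $O(d\log(2\alpha r))$. Hence, for $\varepsilon\le\Delta/2$, all agents obtain a common point with expected error at most $\varepsilon$ using*
$$O\big(\alpha\,d\,\log(2\alpha r)\,\log(\alpha\Delta/\varepsilon)\big)$$
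*expected bits per edge.*

The Poisson code searches through exponentially many points. The next result removes this search.

**Theorem III.2.** *Under the same assumptions, there is a module based on Lemma II.2 for which (4) holds with $O(d\log(2\alpha rd))$ expected bits per edge and iteration. In each iteration:*

- *Every agent computes a value and a gradient of $f_i$, a minimizer of $N^i_t$, and an ellipsoid approximating one sublevel set of $N^i_t$ within a factor $2d^2$.*
- *The root also computes a value and a gradient of $\varphi$, the minimum of $\psi_t$, and one sample from $\pi_t$.*
- *The remaining work is $O(d^3)$ operations per message.*

The proofs are in Appendices D and E.

**Remark III.1.** Evaluating $N^i_t$ or $\psi_t$ takes one evaluation of $f_i$ or $\varphi$ and $O(d)$ operations. Minimization, rounding and sampling have polynomial-time approximate implementations under the usual oracle assumptions [22], [23]. Theorem III.2 treats these operations as exact; we do not give a finite-precision analysis.

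## IV. A matching lower bound

The next statement adapts the counting argument of [6] to shared randomness and expected length. An agent's output may be any function of its input, the randomness, and the concatenation of the messages it receives.

**Proposition IV.1.** *Fix any network. Suppose that on every instance with $\mathcal X=\mathbb R^d$, $\alpha=1$ and scale $\Delta$, each agent outputs a point with expected error at most $\varepsilon$. Then on some such instance the expected total number of bits is at least*
$$n\Big(\frac d4\log\frac{\Delta}{288\,\varepsilon}-\frac32\Big).$$

*Proof.* Split the agents into two groups, each of size at least $n/3$. Give one group $\frac12\|x-a\|^2$ and the other $\frac12\|x-b\|^2$, where $a,b$ are independent and uniform in a ball of radius $\sqrt\Delta/2$. Both assumptions hold with $\varphi=f_1$.

Consider an agent holding $a$; the other case is symmetric. By Markov's inequality, its output is within $\sqrt{8\varepsilon}$ of $x^*$ with probability at least $3/4$. Fix $a$ and the randomness. Since $b$ has weight at least $1/3$ in $x^*$, each received string gives such an output for at most a fraction $(288\varepsilon/\Delta)^{d/2}$ of the vectors $b$.

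Let $m=\frac d2\log\frac\Delta{288\varepsilon}-3$. Fewer than $2^{m+1}$ strings have length at most $m$, so the agent succeeds with such a string with probability at most $1/4$. It therefore receives more than $m$ bits with probability at least $1/2$. Sum over the agents. ∎

For bounded $\alpha$ and $r$, and $\varepsilon/\Delta$ below an absolute constant, this matches Theorem III.1. The bit complexity is then $\Theta(nd\log(\Delta/\varepsilon))$.

## V. Conclusion

In bits, minimizing convex functions with similar Hessians is as cheap as averaging vectors, up to a constant factor on networks of bounded diameter. Conditioning and smoothness play no role.

Three questions remain. Our algorithm uses a rooted tree, and we have no gossip version in the style of [1]. We do not know whether the factor $\log d$ in Theorem III.2 can be removed efficiently. Finally, we do not claim that the dependence on large $\alpha$ is optimal: under Euclidean similarity and strong convexity, accelerated methods with real-valued messages need fewer rounds [24].

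## Appendix: Proofs

### A. The two codes

Every message uses fresh shared randomness.

*Proof of Lemma II.1.* The parties share a unit-intensity Poisson process on $\mathbb R^d\times(0,\infty)$, whose last coordinate we call time. Each point has an independent label consisting of infinitely many fair bits.

The sender selects the earliest point $v$ in $A$ and sends $k=k(v)$ in unary. It then sends the shortest nonempty prefix of the label of $v$ that no earlier point in $S(k)$ shares. A continuation bit follows each bit of the prefix. Receiver $j$ outputs the earliest point in $S_j(k)$ with that prefix. This point is $v$, because $v\in S_j(k)\subseteq S(k)$.

The location $v$ is uniform on $A$, and its time is exponential with mean $1/|A|$. The location, the time and the process outside $A$ are independent. So the number $J$ of earlier points in $S(k)$ satisfies $\mathbb E[J\mid v]\le|S(k)|/|A|$.

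Given $v$ and $J$, the prefix is longer than $l\ge1$ with probability at most $J2^{-l}$. Its expected length is thus at most $\log(1+J)+3$. Jensen's inequality finishes the proof. ∎

*Proof of Lemma II.2.* Write $\|z\|=\|Rz\|_2$ and $\|z\|_j=\|R^jz\|_2$, where $R$ and $R^j$ are upper triangular with positive diagonals. Since
$$R_{ll}=\min\{\|z\|:z_l=1,\ z_{l+1}=\dots=z_d=0\},$$
the pivots $R_{ll}$ and $R^j_{ll}$ agree within a factor $\omega$.

The sender sends $m$ in unary. Let $s_l$ be the largest integer power of two with $s_lR_{ll}\le2^{1-m}/\sqrt d$. From its own pivot, a receiver can confine $\log s_l$ to an interval of length $1+2\log\omega$. Sending $\log s_l$ modulo $\lceil2+2\log\omega\rceil$ therefore identifies $s_l$.

Let $U$ be a shared uniform point of $[0,1)^d$. For $l=d,\dots,1$, the sender chooses the unique $\hat v_l\in s_l(\mathbb Z+U_l)$ with
$$(R(\hat v-v))_l\in[-s_lR_{ll}/2,\ s_lR_{ll}/2).$$
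Then $\|\hat v-v\|\le2^{-m}$. Given $U_{l+1},\dots,U_d$, the displayed coordinate is uniform on its interval. Hence the law of the error does not depend on $v$.

The sender sends $k$ in unary, followed by each integer $\hat v_l/s_l-U_l$ modulo $\lceil2^{k+m+1}\omega\sqrt d\,\rceil$. Suppose that receiver $j$ has decoded $\hat v_{l+1},\dots,\hat v_d$. The inequality $|(R^j(\hat v-w_j))_l|\le2^k$ confines $\hat v_l$ to a known interval of length
$$2^{k+1}/R^j_{ll}<2^{k+m+1}\omega\sqrt d\,s_l .$$
So the residue determines $\hat v_l$. ∎

### B. Technical results

In this subsection, $g$ is a continuous convex function on $\mathcal X$ with bounded sublevel sets. Contracting toward a minimizer gives
$$|\{g\le\min g+\lambda s\}|\le\lambda^d\,|\{g\le\min g+s\}|\qquad(\lambda\ge1,\ s>0).\tag{5}$$

**Lemma A.1 (Gibbs step).** *Let $x$ have density proportional to $e^{-dg/h}$ on $\mathcal X$, where $h>0$. For every $z\in\mathcal X$,*
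$$\mathbb E[g(x)+B_g(z,x)]\le g(z)+h .$$

*Proof.* The function $g$ grows at least linearly, so the density is well defined and $g(x)$ is integrable. For $0<s<1$, the map $x\mapsto x_s=x+s(z-x)$ sends $\mathcal X$ into itself and has Jacobian $(1-s)^d$. Therefore
$$\mathbb E\exp\big(d(g(x)-g(x_s))/h\big)\le(1-s)^{-d}.$$
Jensen's inequality gives $\mathbb E[g(x)-g(x_s)]\le-h\ln(1-s)$.

As $s\downarrow0$, the quotient $(g(x)-g(x_s))/s$ increases almost surely to $\langle\nabla g(x),x-z\rangle$. It is bounded below by the integrable variable $g(x)-g(z)$. Monotone convergence gives $\mathbb E\langle\nabla g(x),x-z\rangle\le h$, which is the claim. ∎

**Lemma A.2.** *Suppose that $g$ attains its minimum $\nu>0$ at $z_0$, and let $K=\{g\le2\nu\}$.*

*(a) For all $z\in\mathcal X$, we have $z-z_0\in\frac{g(z)}\nu(K-z_0)$.*

*(b) Let $s$ be the Santaló point of $K$ and let $c\in\frac12(K+s)$. Put $P=\{\xi:\langle\xi,z-c\rangle\le g(z)\ \forall z\in\mathcal X\}$ and $Q=P\cap(-P)$. Then $0<|P|\le32^d|Q|<\infty$.*

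*Proof.* (a) By convexity, $g\big(z_0+\frac\nu{g(z)}(z-z_0)\big)\le2\nu$.

(b) We use two published facts. First, every convex body $K$ has a unique interior point $s$, its Santaló point, for which $C=(K-s)^\circ$ has its barycentre at the origin [25]. Second, every convex body $C$ with barycentre at the origin satisfies $|C\cap(-C)|\ge2^{-d}|C|$ [21].

Write $c=\frac12(z'+s)$ with $z'\in K$. For $z\in K$, the point $c+\frac12(z-s)=\frac12(z+z')$ lies in $K$. Testing $\xi\in P$ at these points gives $P\subseteq4\nu C$.

If $\xi\in C\cap(-C)$, then $|\langle\xi,\cdot\rangle|\le2$ on $K-K$. By (a), $z-c\in\frac{2g(z)}\nu(K-K)$ for every $z\in\mathcal X$. Hence $\frac\nu4(C\cap(-C))\subseteq Q$, and $|Q|\ge(\nu/8)^d|C|\ge32^{-d}|P|$. ∎

### C. Proof of Lemma III.1

Put $W_t=G_t+\Gamma_t$ and $\gamma_t=\Gamma_t/h_t\ge1$. Since $M_{t+1}\ge\frac12M_t$, with equality at $x_{t+1}$, we have
$$W_t\le2W_{t+1}\quad(t\ge0),\qquad G_t(x_t)+h_t\le\Gamma_t\quad(t\ge1).\tag{6}$$
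Let $\bar M_t$ and $q_t$ be the averages of the $M^i_t$ and the $q^i_t$. The function $\ell_t=f-f^*-\bar M_t$ is affine with slope $q_t$, and $|\ell_t|\le G_t$.

**Step 1: Tracking errors.** Let $\zeta^i_t=\hat u^i_t-n_i^{-1}\sum_{j\in T_i}q^j_t$. Then $\zeta^i_0=0$ and $\zeta^1_t=y_t-q_t$. Induction up the tree gives
$$\zeta^i_{t+1}=\sum_{j\in T_i}\frac{n_j}{n_i}(\hat u^j_{t+1}-u^j_{t+1}).$$
Each agent belongs to at most $r+1$ subtrees, so the coefficients sum to at most $r+1$. By (C2),
$$|\langle\zeta^i_{t+1},z-z'\rangle|\le\delta(N_t(z)+N_t(z')).\tag{7}$$

**Step 2: Comparing $N_t$ with $W_t$.** We claim that for all $t$,
$$|\langle\zeta^i_t,z-z'\rangle|\le6\delta(W_t(z)+W_t(z')),\qquad N_t\le3W_t,\qquad W_t\le8\gamma_tN_t.\tag{8}$$
For $t=0$, we have $f-f^*\le\frac1n\sum_iF_i\le M_0$. Thus $N_0\le W_0\le2N_0$, and the claim holds.

Let $t\ge1$. The first inequality follows from (7) and $N_{t-1}\le3W_{t-1}\le6W_t$. By (6), $W_t(x_t)\le2\Gamma_t\le2W_t(z)$, so
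$$|\langle\zeta^1_t,z-x_t\rangle|\le18\delta W_t(z)\le\tfrac14W_t(z).$$
We now use the identity $\langle y_t,z-x_t\rangle=\ell_t(z)-\ell_t(x_t)+\langle\zeta^1_t,z-x_t\rangle$ twice. First, it gives
$$N_t\le M_t+G_t+G_t(x_t)+\tfrac14W_t+h_t\le3W_t .$$
Second, it gives
$$f-f^*=\bar M_t+\ell_t\le M_t+|\langle y_t,\cdot-x_t\rangle|+\Gamma_t+\tfrac14W_t .$$
Hence $\frac34W_t\le2N_t+2\Gamma_t\le4\gamma_tN_t$, where we used $N_t\ge h_t$. This proves (8).

**Step 3: The sampled step.** Up to a constant, $\psi_t=\ell_t+2M_t+\langle\zeta^1_t,\cdot\rangle$. By (2),
$$G_t\le\ell_t+2M_t\le f-f^*+(2-\sigma)M_t .$$
Together with (8), this gives, for all $z,z'\in\mathcal X$,
$$\psi_t(z)-\psi_t(z')\le f(z)-f^*+(2-\sigma)M_t(z)+6\delta G_t(z)-(1-6\delta)G_t(z')+12\delta\Gamma_t.\tag{9}$$
In particular, $\psi_t$ has bounded sublevel sets, so $\pi_t$ is well defined. Moreover,
$$\psi_t-\min\psi_t\le3W_t.\tag{10}$$

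Apply Lemma A.1 to $g=\psi_t-\min\psi_t$, for which $B_g=4B_\varphi$. The integrand in that lemma is nonnegative, so passing from $\pi_t$ to the law in (C1) costs a factor of at most $1+\delta$. By (10), every $\mathcal F_t$-measurable $z\in\mathcal X$ therefore satisfies
$$4\,\mathbb E_tB_\varphi(z,x_{t+1})\le\mathbb E_t[\psi_t(z)-\psi_t(x_{t+1})]+3\delta W_t(z)+2h_t.\tag{11}$$

**Step 4: The recursion.** Take $z=x^*$ in (9) and (11), and note that $G_t(x^*)=M_t(x^*)$. Then
$$4\,\mathbb E_tB_\varphi(x^*,x_{t+1})+(1-6\delta)\,\mathbb E_tG_t(x_{t+1})\le(2-\sigma+9\delta)M_t(x^*)+15\delta\Gamma_t+2h_t .$$
By definition,
$$V_{t+1}=2M_t(x^*)+4B_\varphi(x^*,x_{t+1})+\tfrac14\Gamma_t+\tfrac12G_t(x_{t+1})+\tfrac12h_{t+1}.$$
Since $9\delta=\sigma/2$ and $\frac14+15\delta\le\frac{11}{24}$, we obtain
$$\mathbb E_tV_{t+1}\le\Big(4-\frac\sigma2\Big)M_t(x^*)+\frac{11}{24}\Gamma_t+3h_t\le\Big(1-\frac1{32\alpha}\Big)V_t+3h_t .$$

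The point $x^*$ minimizes $\bar M_0$, so $M_0(x^*)\le4\alpha\min\bar M_0\le4\alpha\min M_0=8\alpha\Delta$. Thus $V_0\le192\alpha h_0$. Finally,
$$\Big(1-\frac1{32\alpha}\Big)192\alpha+3=\Big(1-\frac1{64\alpha}\Big)192\alpha,$$
and induction gives $\mathbb EV_t\le192\alpha h_t$. ∎

### D. Proof of Theorem III.1

Call a random variable $Y\ge1$ *moderate* if $\mathbb E\log Y=O(\log(2\alpha))$, uniformly in $t$ and the instance. A product of boundedly many moderate variables is moderate. By Jensen's inequality, $\mathbb EY=O(\alpha)$ suffices.

**Lemma A.3.** *Under (C1) and (C2), the variables $\gamma_t$, $\nu_t/h_t$ and $N_t(x_{t+1})/h_t$ are moderate. For every $\mathcal F_t$-measurable $c\in K_t$, there is a moderate variable $\Lambda$, determined by $\mathcal F_t$ and $x_{t+1}$, such that*
$$\langle\hat u^i_{t+1}-\hat u^i_t,\,z-c\rangle\le\Lambda N_t(z)\qquad\text{for all }i\text{ and all }z\in\mathcal X.\tag{12}$$

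*Proof.* We have $\Gamma_t\le2V_t$. By (8), also $\nu_t\le3W_t(x^*)\le6V_t$ and $N_t(x_{t+1})\le3W_t(x_{t+1})\le6\Gamma_{t+1}$. Lemma III.1 gives the first assertion.

The affine function $M^j_t-M^j_{t+1}$ has slope $q^j_{t+1}-q^j_t$. Both models are nonnegative, so
$$\langle q^j_{t+1}-q^j_t,z-c\rangle\le M^j_t(z)+M^j_{t+1}(c)\le M_t(z)+\tfrac12M_t(c)+B_\varphi(c,x_{t+1}).$$
Average this over $j\in T_i$. By (7) and (8), the remaining term $\zeta^i_{t+1}-\zeta^i_t$ contributes at most $9\delta(W_t(z)+W_t(c))$. The left side of (12) is therefore at most
$$2W_t(z)+W_t(c)+B_\varphi(c,x_{t+1}).$$
By (8), $W_t(z)\le8\gamma_tN_t(z)$ and $W_t(c)\le16\gamma_t\nu_t$. So (12) holds with
$$\Lambda=32\gamma_t+B_\varphi(c,x_{t+1})/\nu_t .$$
By (10) and (11), $\mathbb E_tB_\varphi(c,x_{t+1})\le2W_t(c)\le32\gamma_t\nu_t$. Hence $\mathbb E\Lambda\le64\,\mathbb E\gamma_t=O(\alpha)$. ∎

We now treat the three kinds of message. We omit the index $t$ on $N$, $K$, $\nu$, $h$, $\gamma$, $\psi$ and $c$.

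**Step 1: The module has properties (C1) and (C2).** Let $\lambda=\psi(x')+\chi h/d$ be the level drawn by the root. The pair $(x',\lambda)$ has density proportional to $e^{-d\lambda/h}$ on $\{\psi(x')\le\lambda\}$. Given $\lambda$, the point $x'$ is therefore uniform on $\{\psi\le\lambda\}$. It follows that $x_{t+1}$ has law exactly $\pi_t$, which gives (C1).

By (3), an error $e\in\delta'Q^i$ satisfies $|\langle e,z-c\rangle|\le\delta'N(z)$ for all $z\in\mathcal X$. This gives (C2).

For $t\ge1$, we have $f(x_t)-f^*\le\Gamma_t\le2V_t$. So Lemma III.1 yields (4). It remains to give the decoding sets and bound the lengths.

**Step 2: The centre.** To broadcast a point $v\in\mathcal X$, the root takes the least $k\ge1$ with $N(v)\le2^kh$, and uses
$$S_j(k)=\{N^j\le2^kh\},\qquad S(k)=\{N\le4\alpha2^kh\}.$$
By (2), these sets satisfy the hypotheses of Lemma II.1. Since $N\ge h$,
$$2^k\le2N(v)/h,\qquad S(k)\subseteq\{N\le8\alpha N(v)\}.\tag{13}$$
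For the centre, $N(v)\le2\nu$ and $|A|=2^{-d}|K|$. By (5), $|S(k)|/|A|\le(32\alpha)^d$. Since $2^k$ is moderate, the expected length is $O(d\log(2\alpha))$.

**Step 3: The iterate.** Use the same decoding sets, with $A=\{\psi\le\lambda\}$. In this step, shift $\psi$ and $\lambda$ so that $\min\psi=0$. Put
$$Z=\int_{\mathcal X}e^{-d\psi/h},\qquad v_0=|\{\psi\le h\}|\le e^dZ .$$
The level $\lambda>0$ has density $\frac d{hZ}|\{\psi\le\lambda\}|\,e^{-d\lambda/h}$. Hence $\mathbb E_t[v_0/|A|]=v_0/Z\le e^d$.

By (8), (10) and (13), we have $\psi\le Yh$ on $S(k)$, where $Y=192\,\alpha\gamma N(x_{t+1})/h$ is moderate. By (5), $|S(k)|\le Y^dv_0$. Therefore
$$\mathbb E\log\Big(1+\frac{|S(k)|}{|A|}\Big)\le d\,\mathbb E\log Y+\log(1+e^d)=O(d\log(2\alpha)).$$
Again $2^k$ is moderate, so the expected length is $O(d\log(2\alpha))$.

**Step 4: The trackers.** Let $P=P^1$ and $Q=Q^1$. By (2), $\sigma P\subseteq P^j\subseteq P$ and $\sigma Q\subseteq Q^j\subseteq Q$ for every $j$.

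The receivers of agent $i$ know $w=\hat u^i_t$. Agent $i$ takes the least $k\ge1$ with $\hat u^i_{t+1}-w\in2^kP^i$. By (12), this difference lies in $\Lambda P\subseteq4\alpha\Lambda P^i$. So $k$ exists, and $2^k\le8\alpha\Lambda$. The sets
$$S_j(k)=w+4\alpha2^kP^j,\qquad S(k)=w+16\alpha^22^kP^i$$
satisfy the hypotheses of Lemma II.1. By Lemma A.2(b),
$$\frac{|S(k)|}{|A|}\le\frac{(128\alpha^3\Lambda)^d\,|P|}{(\delta'\sigma)^d\,|Q|}\le\Big(\frac{2^{14}\alpha^4\Lambda}{\delta'}\Big)^d .$$
Since $\Lambda$ is moderate, the expected length is $O(d\log(2\alpha r))$.

Each edge carries the centre, the iterate, one upward vector and the broadcast tracker. Taking $T=\lceil64\alpha\ln(384\alpha\Delta/\varepsilon)\rceil$ completes the proof. ∎

### E. Proof of Theorem III.2

We again omit the index $t$. This module broadcasts no centre.

**Step 1: Comparable ellipsoids.** Agent $i$ computes a minimizer $z_i$ of $N^i$, with value $\nu^i\ge h$. Put $K^i=\{N^i\le2\nu^i\}$ and $\theta=2d^2$. The agent finds a point $c^i$ and a Euclidean norm $\|\cdot\|_i$ whose unit ball $\mathcal E_i$ satisfies
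$$c^i+\mathcal E_i\subseteq K^i\subseteq c^i+\theta\mathcal E_i .$$
These are computed before $x_{t+1}$ is drawn. By Lemma A.2(a),
$$\|z-z_i\|_i\le2\theta N^i(z)/\nu^i\le2\theta N(z)/h\qquad(z\in\mathcal X).\tag{14}$$
For $z\in K^i$, (2) gives $N^j(z)\le32\alpha^2\nu^j$. Apply the first inequality of (14), for agent $j$, to the points $c^i\pm v$ with $v\in\mathcal E_i$. This gives $\|v\|_j\le\omega:=64\alpha^2\theta$. So all the norms agree within a factor $\omega$, and so do their duals $\|\cdot\|_{i,*}$.

**Step 2: The iterate.** The root computes $D=4\nu-\min\psi$. Since $-N\le\psi\le2N$, we have $\psi-\min\psi\le D$ on $K$. Evaluating at $z_1$ and using (8) and (10) gives
$$h\le2\nu\le D\le29\gamma\nu .$$

Let $\eta=2^{-m}$ be the largest power of two not exceeding $\delta h/(8dD)$. The root draws $x'\sim\pi_t$ and applies Lemma II.2 to $(1-\eta)x'+\eta c^1$, with tolerance $\eta$ in the norm $\|\cdot\|_1$. The result has the form
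$$x_{t+1}=(1-\eta)x'+\eta z,$$
where $z\in c^1+\mathcal E_1\subseteq K$ is independent of $x'$ given $\mathcal F_t$.

Convexity gives $\psi(x_{t+1})\le\psi(x')+\eta D$. Given $z$, the density of $x_{t+1}$ is therefore
$$(1-\eta)^{-d}\pi_t(x')\le e^{2\eta d+\eta dD/h}\,\pi_t(x_{t+1})\le e^{3\delta/8}\,\pi_t(x_{t+1})\le(1+\delta)\,\pi_t(x_{t+1}).$$
This proves (C1). Receiver $j$ decodes with $w_j=z_j$. By (14), the root may take $k=\lceil\log(2\theta N(x_{t+1})/h)\rceil$.

**Step 3: The trackers.** Agent $i$ applies Lemma II.2 with the norms $\|\cdot\|_{j,*}/h$, the reference points $w_j=\hat u^i_t$, and $m=\lceil\log(2\theta/\delta')\rceil$. By (14), its error satisfies (C2).

Let $\xi=\hat u^i_{t+1}-\hat u^i_t$. The agent takes the least $k\ge0$ with $2^k\ge\omega\|\xi\|_{i,*}/h$, which is valid for every receiver. Apply (12) with $c=c^1$ and $z\in c^1+\mathcal E_1$. This gives $\|\xi\|_{1,*}\le2\Lambda\nu$, and hence $2^k\le4\omega^2\Lambda\nu/h$.

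**Step 4: Conclusion.** Properties (C1) and (C2) hold, so Lemma III.1 gives (4). By Lemma A.3, in every message $2^{m+k}$ is at most a moderate variable times a fixed polynomial in $\alpha$, $r$ and $d$. Lemma II.2 then bounds the expected length by $O(d\log(2\alpha rd))$. The computations used are those listed in the theorem. ∎
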